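# Almost Condition-Free Distributed Optimization of Strongly Convex Finite Sums from Symmetric Noise and a Small Server Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider an average $f$ of $N$ smooth convex losses $f_i$ that is strongly convex with condition number $\kappa$. We first show that centrally symmetric gradient noise, an assumption used to analyze signSGD, forces $\tau f-f_i$ to be convex for every $i$ with $\tau=2$. We then prove a dimension-free nonlinear sampling theorem for finite sums with this property, for any $\tau$. It requires neither Lipschitz Hessians nor self-concordance. As a consequence, up to logarithmic factors in the accuracy and confidence, a server that works with $\tau\kappa^{o(1)}$ random samples can minimize $f$ using $\kappa^{o(1)}$ full gradients and $(N+\sqrt{\tau\kappa})\kappa^{o(1)}$ sample gradients in total. Full-gradient methods need order $\sqrt\kappa$ rounds, and general finite sums need order $N+\sqrt{N\kappa}$ sample gradients. Under symmetric noise of known bounded scale, majority votes can replace the full gradients. Then $M$ workers sending one bit per coordinate per round bring the gradient norm to $O(1/\sqrt M)$ in $\kappa^{o(1)}$ rounds, again up to logarithmic factors.**

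***Index Terms*—Distributed optimization, symmetric noise, majority vote, statistical preconditioning, finite-sum complexity.**

## I. Introduction

Many learning tasks reduce to empirical risk minimization (ERM), that is, to minimizing $f(x)=\frac1N\sum_{i=1}^N f_i(x)$ over $x\in\mathbb R^d$. When $N$ is large, workers compute gradients in parallel and a server combines them. The communication cost then depends on the length of each message and on the number of rounds.

SignSGD with majority vote [1], [2] shortens each message to one bit per coordinate. Yang, Zhang, Fang and Liu [3] studied this method for finite sums with smooth losses and symmetric gradient noise, and asked what a growing number $M$ of workers can achieve. They argued that a fixed number $K$ of rounds brings the iterates arbitrarily close to stationarity as $M\to\infty$. This cannot hold literally: with their learning rate $1/\sqrt K$, the iterates stay within $\ell^\infty$-distance $\sqrt K$ of the starting point for every $M$. Changing the update rule does not remove the difficulty. Even with exact gradients, a strongly convex problem with condition number $\kappa$ needs $\Omega(\sqrt\kappa)$ queries in high dimension [4], [5]. The question behind [3] nevertheless remains: *can symmetric noise make the number of rounds essentially independent of the conditioning?*

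One way to save rounds is to let the server precondition with $n$ samples of its own [6]–[9]. For nonquadratic losses, these analyses approximate the Hessian uniformly over the domain. They need regularity of the Hessian, and their bounds become condition-free only when $n$ is of order $\kappa^2$ or more. Distributed variance reduction needs no such regularity and uses $\widetilde O(1+\sqrt{\kappa/n})$ rounds [10], so it still needs $n$ of order $\kappa$. In terms of total computation, order $N+\sqrt{N\kappa}$ sample gradients are sufficient [11] and, in general, necessary [5].

Better bounds are known for least squares when the samples have small leverage. Agarwal *et al.* [12] replace the $N$ under the square root by the sum of the leverage scores. Jain *et al.* [13] obtain a similar gain for streaming data through a statistical condition number. The extensions in [12], [14] treat linear models whose scalar losses have second derivatives bounded above and below, so that the objective is uniformly comparable to one quadratic. More general ERM problems were left open in [12].

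In this paper, we show that symmetric noise implies a leverage bound, and that such a bound can be exploited for arbitrary smooth convex losses. Our contributions, for smooth convex losses with a strongly convex average, are as follows:

- We prove that symmetric gradient noise forces every function $2f-f_i$ to be convex. The rest of the theory, apart from voting, uses only the weaker condition that $\tau f-f_i$ is convex for some $\tau$.
- We prove a nonlinear sampling theorem. In expectation, $O(\tau\log^3\kappa)$ samples approximate the convex conjugate of a centered and regularized objective within a constant dilation. The dimension does not enter, and nothing is assumed about third derivatives.
- We give an algorithm that uses $\kappa^{o(1)}$ full gradients, $\tau\kappa^{o(1)}$ server samples and $(N+\sqrt{\tau\kappa})\kappa^{o(1)}$ sample gradients in total, up to logarithmic factors. The last bound is optimal up to these factors. To our knowledge, it is the first leverage-based improvement on $N+\sqrt{N\kappa}$ for general smooth convex losses.
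- Under symmetric noise of known bounded scale, we implement the algorithm with one-bit votes. It reaches gradient norm $\widetilde O(1/\sqrt M)$ in a number of rounds that is subpolynomial in $\kappa$ and polylogarithmic in the other parameters.

Section II presents the algorithm and the main results. Section III gives examples and lower bounds, and Section IV concludes. The longer proofs are in the appendices.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $[x]_l$ for the $l$-th entry of $x$, and $\phi^*(u)=\sup_x\{\langle u,x\rangle-\phi(x)\}$ for the convex conjugate. The index $\zeta$ is uniform on $\{1,\dots,N\}$. A sample $S=(\zeta_1,\dots,\zeta_n)$ consists of independent copies of $\zeta$, and $f_S=\frac1n\sum_jf_{\zeta_j}$. We set $\mathtt{sign}(0)=1$. The symbol $\widetilde O$ hides logarithmic factors. The symbol $\kappa^{o(1)}$ denotes a factor bounded by $\exp(C\sqrt{\log\kappa\,\log\log\kappa})$ for an absolute constant $C$.

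## II. Algorithm and Convergence Analysis

We describe the algorithm in Section II-A, state the results in Section II-B, and turn to the proofs in Section II-C.

### A. The Hierarchical Sampled Preconditioning Algorithm

The server can obtain an estimate of $\nabla f(x)$ from the workers. It can also draw random samples and evaluate their gradients at any points without communication. It knows the constants $L$, $\mu$ and $\tau$ of Assumptions 1 and 2 below.

The inputs are a number $T\ge1$ of outer iterations, a failure probability $\beta\in(0,1/3]$, an integer depth $J\ge3$ and a ratio $\rho\ge\max\{3J,\kappa^{1/(J-2)}\}$. We set
$$
\lambda_j=\mu\rho^{j-1}\quad(0\le j\le J),\qquad Q=3\,J!\,T,\qquad q=\lceil 8\log(Q/\beta)\rceil,
$$
$$
\delta=\frac1{1152\rho^4},\qquad n=\Big\lceil 400\,\tau\delta^{-2}\log^3\frac{5(1+\kappa\rho)}{\delta}\Big\rceil .
$$
The *default parameters* are $J=2+\lceil\sqrt{\log\kappa/\log\log\kappa}\,\rceil$ and the smallest admissible $\rho$. For these, both $J!$ and $\rho$ are $\kappa^{o(1)}$.

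The server's basic operation is $\mathrm{Local}(x,v,\lambda)$. It draws a fresh sample $S$ of size $n$ and considers the surrogate problem
$$
\min_h\ f_S(x+h)-\langle\nabla f_S(x)+v,\,h\rangle+\tfrac\lambda2\|h\|^2, \tag{1}
$$
which is the local problem of DANE [6]. It runs Katyusha [11] from $h=0$ for long enough to reduce the expected optimality gap by the factor $\delta$. Doing this $q$ times independently gives $q$ candidates. The operation returns a candidate that is within distance $\|v\|/(3\rho^2\lambda)$ of more than half of the candidates, or $0$ if there is none.

The output of this operation is accurate in distance. Its true gradient may still be large, because the sample can miss directions of high curvature. Algorithm 1 corrects this by solving a more strongly regularized problem recursively. The recursion borrows from recursive regularization [15] and recursive preconditioning [16].

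---

**Algorithm 1** Hierarchical sampled preconditioning (HSP).

1. **For** $k=0,\dots,T-1$, set $x_{k+1}=\mathrm{Refine}(0,\lambda_0x_k,x_k)$.
2. **Output** $x_T$.

**Procedure** $\mathrm{Refine}(j,c,x)$, which improves $x$ as a solution of $\nabla f(x)+\lambda_jx=c$:

1. Obtain an estimate $\hat g$ of $\nabla f(x)$ from the workers, and set $v=c-\hat g-\lambda_jx$.
2. **If** $j=J$, **return** $x+v/\lambda_J$.
3. Set $y=x+\mathrm{Local}(x,v,\lambda_j)$, $\ c'=c+(\lambda_{j+1}-\lambda_j)y$ and $z=y$.
4. **Repeat** $J-j$ times: $z\leftarrow\mathrm{Refine}(j+1,c',z)$.
5. **Return** $z$.

---

If the workers can send real vectors, one round gives $\hat g=\nabla f(x)$, however the data are divided among them. For one-bit messages we use Algorithm 2, which finds a coordinate-wise median by repeated majority votes. The link between votes and medians, and the use of added noise, appear in [17]. The downlink carries the real vector $x$ once per call.

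---

**Algorithm 2** Gradient estimation by majority vote.

1. **Input:** a point $x$, an odd number $M$ of workers, scales $\sigma_1,\dots,\sigma_d$, a range $R_{\max}$ and a number $b$ of votes.
2. **On each worker:** draw a fresh index $\zeta$ and an independent vector $U$ with $[U]_l$ uniform on $[-2\sigma_l,2\sigma_l]$. Store $Y=\nabla f_\zeta(x)+U$.
3. Start from the box $[-R_{\max},R_{\max}]^d$ and **repeat** $b$ times:
   - **On each worker:** send $\mathtt{sign}(Y-w)$, where $w$ is the center of the current box.
   - **On the server:** broadcast the majority sign in each coordinate. Everyone keeps the indicated half of that coordinate's interval.
4. **Return** the center of the final box.

---

### B. Main Theoretical Results

Each result specifies which of the following assumptions it uses.

**Assumption 1** (Smooth Convex Losses)**.** *Each $f_i:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. We put $\kappa=L/\mu$ and, by enlarging $L$ if necessary, take $\kappa\ge16$.*

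**Assumption 2** (Bounded Leverage)**.** *For some $\tau\in[1,N]$, the function $\tau f-f_i$ is convex for every $i$.*

**Assumption 3** (Symmetric Noise)**.** *For every $x$, the random vector $\xi(x)=\nabla f_\zeta(x)-\nabla f(x)$ has the same law as $-\xi(x)$.*

**Assumption 4** (Noise Scale)**.** *There is a known vector $\sigma$ with positive entries such that $\mathbb P(|[\xi(x)]_l|\le\sigma_l)\ge\frac12$ for all $x$ and $l$.*

For twice differentiable losses, Assumption 2 says that $\nabla^2f_i(x)\preceq\tau\nabla^2f(x)$ at each point. It does not compare Hessians at different points. Under Assumption 1 it always holds with $\tau=\min\{N,\kappa\}$. Assumption 3 is the symmetry assumption of [3], read as symmetry of the whole noise vector.

**Proposition 1** (Symmetry Bounds the Leverage)**.** *Under Assumptions 1 and 3, the function $2f-f_i$ is convex for every $i$. Hence Assumption 2 holds with $\tau\le2$.*

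**Remark 1.** Assumption 3 concerns gradients at one point at a time, yet it restricts the curvature of every loss. Exact symmetry of a finite sum is therefore a strong assumption, which is one reason to work with a general $\tau$. The proposition does not cover noise that is only coordinate-wise symmetric.

The next theorem is the main technical result.

**Theorem 2** (Nonlinear Sampling Theorem)**.** *Let $\phi_1,\dots,\phi_N$ be $\lambda$-strongly convex functions on $\mathbb R^d$ with $\Lambda$-Lipschitz gradients, such that $\phi_i(0)=0$ and $\nabla\phi_i(0)=0$. Put $\phi=\mathbb E\phi_\zeta$, and suppose that $\tau\phi-\phi_i$ is convex for every $i$. If $0<\delta\le\frac12$ and*
$$
n\ \ge\ 400\,\tau\,\delta^{-2}\log^3\frac{5\Lambda}{\lambda\delta},
$$
*then a sample $S$ of size $n$ satisfies*
$$
\phi^*(u)\ \le\ \mathbb E\,\phi_S^*(u)\ \le\ \phi^*\big((1+\delta)u\big)\qquad\text{for all }u\in\mathbb R^d .
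$$

**Remark 2.** For quadratics with mean Hessian $H$ and sample Hessian $H_S$, the conclusion reads $H^{-1}\preceq\mathbb EH_S^{-1}\preceq(1+\delta)^2H^{-1}$. Bounds of this kind belong to the theory of matrix concentration and inversion bias [18], [19]. Theorem 2 allows the Hessians to vary arbitrarily with the point. It does not assert that $\phi_S$ is uniformly close to $\phi$, which is false at this sample size (see Section III).

**Theorem 3** (Convergence of HSP)**.** *Let Assumptions 1 and 2 hold, and suppose that every gradient estimate satisfies $\|\hat g-\nabla f(x)\|\le\omega$. Then Algorithm 1 requests at most $Q=3\,J!\,T$ estimates and, with probability at least $1-\beta$,*
$$
\|\nabla f(x_T)\|\le(3/\rho)^T\|\nabla f(x_0)\|+20J\omega .
$$
*The server draws at most $Qqn$ samples and evaluates $O\big(Qq(n+\sqrt{n\kappa\rho})\log\rho\big)$ sample gradients.*

**Corollary 4** (Rounds and Total Computation)**.** *Let Assumptions 1 and 2 hold, let $\epsilon,\beta\in(0,1/3]$, and put $\mathcal L=\log\frac1\epsilon\cdot\log\big(\frac1\beta\log\frac1\epsilon\big)$. Run Algorithm 1 with exact gradients, the default parameters and $T=\lceil\log\frac1\epsilon\rceil$. Then $\|\nabla f(x_T)\|\le\epsilon\|\nabla f(x_0)\|$ with probability at least $1-\beta$. The algorithm uses*

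- *$\kappa^{o(1)}\log\frac1\epsilon$ full gradients, that is, communication rounds;*
- *$\tau\kappa^{o(1)}\mathcal L$ server samples;*
- *$(N+\sqrt{\tau\kappa})\,\kappa^{o(1)}\mathcal L$ sample gradients in total.*

*Under Assumptions 1 and 3, the last bound is $(N+\sqrt\kappa)\,\kappa^{o(1)}\mathcal L$.*

**Remark 3.** 1) With symmetric noise and $\kappa=N^2$, the total cost at fixed accuracy is $N^{1+o(1)}$, compared with $N^{3/2}$ for general finite sums. 2) A constant number of rounds is also possible. Fix $a,c>0$, and suppose that $\kappa\le N^a$ and $\epsilon\ge N^{-a}$. For large $N$, Theorem 3 applies with $\rho=N^c$, $J=2+\lceil a/c\rceil$ and $T=\lceil2a/c\rceil$. The number of exact gradients then depends only on $a/c$, and the server uses $\widetilde O(\tau N^{8c})$ samples.

We now return to the large-system question of [3].

**Theorem 5** (Majority Vote in the Large-System Regime)**.** *Let Assumptions 1, 3 and 4 hold, and let $R\ge\max\{\|\nabla f(x_0)\|,\|\sigma\|\}$ be known. Run Algorithm 1 with the default parameters and $T=\lceil\log(R\sqrt M/\|\sigma\|)\rceil$. Obtain the gradient estimates from Algorithm 2 with*
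$$
R_{\max}=\rho^{3J^2}R,\qquad b=\big\lceil\log_2\big(R_{\max}\sqrt{dM}/\|\sigma\|\big)\big\rceil .
$$
*If $M$ is odd and $M\ge32\log(2dQ/\beta)$, then with probability at least $1-2\beta$,*
$$
\|\nabla f(x_T)\|\le230\,J\,\|\sigma\|\sqrt{\frac{\log(2dQ/\beta)}{M}} .
$$
*The number of voting rounds is at most $Qb=\kappa^{o(1)}\log^2(dMR/\|\sigma\|)$. Each worker evaluates at most $Q$ sample gradients, and the server draws $\kappa^{o(1)}T\log(T/\beta)$ samples.*

**Remark 4.** Since $J=O(\sqrt{\log\kappa})$, the final gradient norm is within logarithmic factors of $\|\sigma\|/\sqrt M$. The server's samples cannot be omitted. If all losses are equal, the noise is symmetric and the workers reveal only $\nabla f(x)$, so the $\Omega(\sqrt\kappa)$ lower bound applies.

Theorem 2 also gives a centralized result that uses no full gradients. The method is minibatch-prox [20].

**Corollary 6** (Centralized Setting)**.** *Let Assumptions 1 and 2 hold. Let $x_\star$ minimize $f$, and put $\sigma_\star^2=\mathbb E\|\nabla f_\zeta(x_\star)\|^2$. There is an absolute constant $C$ such that, for every $n\ge C\tau\log^3\kappa$, a method using $n$ fresh samples and $O((n+\sqrt{n\kappa})\log\kappa)$ sample gradients per iteration achieves*
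$$
\big(\mathbb E\|x_T-x_\star\|^2\big)^{1/2}\le(3/4)^T\|x_0-x_\star\|+\frac{5\sigma_\star}{\mu\sqrt n}.
$$

**Remark 5.** When $\sigma_\star=0$, halving the error takes $\widetilde O(\tau)$ samples and, for $\tau\le\kappa$, $\widetilde O(\sqrt{\tau\kappa})$ gradients. This is a nonquadratic counterpart of the rate in [13]. Unlike [13], we evaluate each sample repeatedly, and we assume a bound for every sample instead of a moment bound.

**Corollary 7** (Weakly Convex Losses)**.** *Let Assumption 3 hold and let $f$ be bounded below. Suppose that each $f_i$ has an $L$-Lipschitz gradient and that $f_i+\frac\nu2\|\cdot\|^2$ is convex, where $0<\nu\le L$. Put $\kappa=16L/\nu$. For every integer $P\ge1$, a method using $P\kappa^{o(1)}$ full gradients and $P\kappa^{o(1)}\log(P/\beta)$ server samples produces points that satisfy, with probability at least $1-\beta$,*
$$
\min_{1\le k\le P}\|\nabla f(x_k)\|^2\le\frac{9\nu\,(f(x_0)-\inf f)}{P}.
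$$

### C. Proofs of the Main Results

We give the short proofs here. Theorems 2 and 3 are outlined here and proved in Appendices A and B. Theorem 5 and Corollary 6 are proved in Appendices C and D.

*Proof of Proposition 1.* Fix a line $x+tv$. The functions $g_j(t)=\langle\nabla f_j(x+tv),v\rangle$ are Lipschitz and nondecreasing. Let $g$ be their average, fix $i$, and put $h=2g-g_i$.

By symmetry, for each $t$ there is an index $j$ with $h(t)=g_j(t)$. The finitely many closed sets $E_j=\{t:h(t)=g_j(t)\}$ therefore cover $\mathbb R$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so $h'=g_j'\ge0$ almost everywhere on $E_j$. Hence $h$ is nondecreasing, and $2f-f_i$ is convex on every line. □

*Proof Sketch for Theorem 2.* We replace the population function by samples one at a time, as in Lindeberg's method. The unreplaced part shrinks geometrically, as in the golfing scheme of Gross [21].

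The cost of one replacement is a sample gradient measured in the inverse Hessian at the current point $x$. That gradient depends on the curvature along the whole segment from $0$ to $x$, which the Hessian at $x$ does not control. We therefore use the random functions $e^t\phi_\zeta(e^{-t}x)$ with $t\ge0$. They lie below $\phi_\zeta$, and the Hessian of their mean averages the curvature over this segment. An integration by parts in $t$ handles the dependence of $x$ on the new sample and keeps the sample size linear in $\tau$. □

*Proof Sketch for Theorem 3.* By Theorem 2, the point $y$ is close to the solution of the level-$j$ equation. A proximal step from $y$ with parameter $\lambda_{j+1}-\lambda_j$ turns this small distance into a small residual. That step is a level-$(j+1)$ equation, and $J-j$ recursive calls solve it accurately enough. Errors in the gradient estimates add across the levels instead of multiplying. □

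*Proof of Corollary 4.* Apply Theorem 3 with $\omega=0$, and note that $3/\rho\le1/3$. With the default parameters, $Q=\kappa^{o(1)}\log\frac1\epsilon$, $n=\tau\kappa^{o(1)}$ and $Qq=\kappa^{o(1)}\mathcal L$. Each full gradient costs $N$ sample gradients, and $\tau\le N$. The last statement follows from Proposition 1. □

*Proof of Corollary 7.* The losses $f_i+\nu\|\cdot-x_k\|^2$ are $\nu$-strongly convex, have $3L$-Lipschitz gradients, and have the same noise as the $f_i$. Let $F$ be their average. Apply Corollary 4 to $F$ from $x_k$, with accuracy $\nu/(16L)$ and failure probability $\beta/P$, and call the output $x_{k+1}$.

Put $D=\|x_{k+1}-x_k\|$ and $r=\|\nabla F(x_{k+1})\|$. Then $r\le\frac\nu{16L}(r+3LD)$, so $r\le\nu D/5$. By strong convexity,
$$
f(x_k)=F(x_k)\ge F(x_{k+1})-rD+\tfrac\nu2D^2\ge f(x_{k+1})+\nu D^2 .
$$
Also $\|\nabla f(x_{k+1})\|\le r+2\nu D\le3\nu D$. Thus $\|\nabla f(x_{k+1})\|^2\le9\nu(f(x_k)-f(x_{k+1}))$, and summing over $k$ gives the claim. □

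## III. Examples and Lower Bounds

The constants above are large, and we report no experiments. This section uses explicit examples to show the scope and the sharpness of the results.

*1) Losses with Bounded Leverage:* Suppose that client $i$ has data distribution $P_i$ and loss $f_i(x)=\int\mathcal E(x,z)\,P_i(dz)$, where $\mathcal E$ is convex in $x$. Let $\bar P$ be the average of the $P_i$. If $P_i\le\tau\bar P$ as measures, then $\tau f-f_i=\int\mathcal E\,d(\tau\bar P-P_i)$ is convex. This covers regularized Huber and squared hinge losses, whose Hessians are discontinuous.

The proof of Corollary 4 does not require $\zeta$ to be uniform. Suppose that individual bounds $\tau_i$ and $L_i$ are known, with averages $\bar\tau$ and $\bar L$. Draw $i$ with probability $p_i=\frac1{2N}(\tau_i/\bar\tau+L_i/\bar L)$ and use the loss $f_i/(Np_i)$. Corollary 4 then holds with $2\bar\tau$ and $2\bar L$. For full-rank least squares, $\tau_i$ is $N$ times the $i$-th leverage score and $\bar\tau=d$. Given the scores, this recovers the bound $N+\sqrt{d\bar L/\mu}$ of [12] up to a subpolynomial factor.

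*2) Uniform Approximation Fails:* Index the losses by the subsets $A\subseteq\{1,\dots,d\}$, and let
$$
f_A(x)=\tfrac\mu2\|x\|^2+\tfrac{L-\mu}2\sum_{l\in A}\max\{[x]_l,0\}^2 .
$$
Pairing $A$ with its complement shows that the noise is symmetric. If $d\gg2^n$, then with high probability some coordinate lies in none of the $n$ sampled sets. On the corresponding positive half-axis, $f/f_S=(\kappa+1)/2$. So a dimension-free result cannot rest on uniform closeness of $f_S$ and $f$.

*3) The Server Needs About $\tau$ Samples:* Let a fraction $1/\tau$ of the losses equal $\frac\mu2\|x\|^2+h(x)$, where $h$ is convex with an $(L-\mu)$-Lipschitz gradient. Let the others equal $\frac\mu2\|x\|^2$. Assumptions 1 and 2 hold.

A server that draws at most $\tau/2$ uniform samples never sees $h$ with probability at least $1/2$. It is then a first-order method on an arbitrary function with condition number $1+(\kappa-1)/\tau$. Such a method needs $\Omega(\sqrt{\kappa/\tau})$ full gradients to reach high accuracy in high dimension [4], [5].

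*4) The Total Cost Is Almost Optimal:* Woodworth and Srebro [5, Theorem 8] consider $m\ge2$ components with $\kappa>161m$. In their oracle model, any randomized algorithm needs $\Omega(\sqrt{m\kappa})$ queries in high dimension to reduce the expected gap by a factor larger than $60\sqrt{\kappa/m}$. For an integer $\tau\ge2$ dividing $N$, take their instance with $m=\tau$ and repeat each component $N/\tau$ times. Then $\tau f-f_i$ is a sum of convex components, so the term $\sqrt{\tau\kappa}$ is necessary.

The term $N$ is necessary even under symmetric noise. Let $f_i(x)=\frac\mu2(x-a_i)^2$ and $x_0=N/2$, where $(a_i)$ is a random ordering of either $\{1,\dots,N\}$ or $\{0,\dots,N-1\}$. The two minimizers lie on opposite sides of $x_0$, and the two cases differ in a single hidden loss.

## IV. Conclusion

For finite sums of smooth convex losses, symmetric gradient noise bounds the curvature of each loss by twice that of the average. When the average is strongly convex, any bound of this kind lets a small random sample act as a nonlinear preconditioner, with no regularity of the Hessian. This gives a number of rounds that is subpolynomial in the condition number and an almost optimal total cost. Under symmetric noise of bounded scale, it also gives a $1/\sqrt M$ guarantee for one-bit majority votes. We do not know whether the factor $\kappa^{o(1)}$ can be made polylogarithmic, or whether Assumption 2 can be weakened to a moment condition.

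## References

[1] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," in *ICML*, 2018.

[2] J. Bernstein, J. Zhao, K. Azizzadenesheli, and A. Anandkumar, "signSGD with majority vote is communication efficient and fault tolerant," in *ICLR*, 2019.

[3] H. Yang, X. Zhang, M. Fang, and J. Liu, "Adaptive multi-hierarchical signSGD for communication-efficient distributed optimization," Iowa State University, Tech. Rep., 2020.

[4] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[5] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016. arXiv:1605.08003.

[6] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *ICML*, 2014.

[7] Y. Zhang and L. Xiao, "Communication-efficient distributed optimization of self-concordant empirical loss," arXiv:1501.00263, 2015.

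[8] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," in *ICML*, 2020.

[9] M. Even and L. Massoulié, "Concentration of non-isotropic random tensors with applications to learning and empirical risk minimization," in *COLT*, 2021.

[10] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods by sampling extra data with replacement," *JMLR*, vol. 18, 2017.

[11] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *JMLR*, vol. 18, 2018.

[12] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, and A. Sidford, "Leverage score sampling for faster accelerated regression and ERM," in *ALT*, 2020. arXiv:1711.08426.

[13] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford, "Accelerating stochastic gradient descent for least squares regression," in *COLT*, 2018.

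[14] Q. Chen, S. Ding, and C. Fang, "Accelerating single-pass SGD for generalized linear prediction," arXiv:2603.01951, 2026.

[15] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," in *NeurIPS*, 2018.

[16] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

[17] X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong, "Distributed training with heterogeneous data: Bridging median- and mean-based algorithms," in *NeurIPS*, 2020.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[19] M. Dereziński, Z. Liao, E. Dobriban, and M. W. Mahoney, "Sparse sketches with small inversion bias," in *COLT*, 2021.

[20] J. Wang, W. Wang, and N. Srebro, "Memory and communication efficient distributed stochastic optimization with minibatch-prox," in *COLT*, 2017.

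[21] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[22] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *JMLR*, vol. 17, 2016.

## Appendix A: Proof for Theorem 2

The lower bound holds because the expectation of a supremum is at least the supremum of the expectations. We prove the upper bound. All conjugates below are convex, nonnegative and zero at the origin, so they are nondecreasing along rays from the origin.

**Step 1: Reduction to smooth functions.** Convolve every $\phi_i$ with the same centered Gaussian density, and subtract the first-order Taylor polynomial of the result at $0$. This preserves all hypotheses. As the variance tends to zero, it changes $\phi_i(x)$ by $o(1)(1+\|x\|)$, uniformly in $x$. By strong convexity the conjugates converge pointwise, and the expectation over $S$ is a finite sum. We may therefore assume that each $\phi_i$ is $C^2$.

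Write $H_i=\nabla^2\phi_i$ and $H=\nabla^2\phi$. Then $H_i\preceq\tau H$ and $\lambda I\preceq H\preceq\Lambda I$ at every point, and $\tau\ge1$.

**Step 2: Random dilations.** Put
$$
\theta=\frac\delta5\le\frac1{10},\qquad \ell=\log\frac{\Lambda}{\lambda\theta}>2,\qquad \Gamma=\frac{4\tau\ell}\theta .
$$
The hypothesis on $n$ becomes $n\ge16\tau\ell^3/\theta^2$. Let $t\ge0$ be independent of $\zeta$, with density
$$
p(t)=\frac{1-\theta}{\theta}e^{-t/\theta}+\frac\theta\ell e^{-t/\ell}.
$$
This density satisfies
$$
-p'\le\frac p\theta,\qquad p\ge\frac{\theta}{e\ell}\ \text{ on }[0,\ell],\qquad \bar s:=\mathbb Ee^{-t}\ge\frac{1-\theta}{1+\theta}. \tag{2}
$$
Define
$$
\psi_{i,t}(x)=e^t\phi_i(e^{-t}x),\qquad\Psi=\mathbb E\,\psi_{\zeta,t}.
$$
Convexity and $\phi_i(0)=0$ give $0\le\psi_{i,t}\le\phi_i$. By Jensen's inequality, $\Psi(x)\ge\mathbb E\phi(e^{-t}x)\ge\phi(\bar sx)$. Hence
$$
\Psi^*(u)\le\phi^*(u/\bar s). \tag{3}
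$$

Let $\bar H(x)=\int_0^1H(sx)\,ds$. The part of this integral over $[0,e^{-\ell}]$ is at most $e^{-\ell}\Lambda I=\theta\lambda I\preceq\theta\bar H(x)$. Substituting $s=e^{-t}$ and using (2), we obtain
$$
\nabla^2\Psi(x)=\int_0^\infty p(t)e^{-t}H(e^{-t}x)\,dt\succeq\frac\theta{e\ell}\int_{e^{-\ell}}^1H(sx)\,ds\succeq\frac\theta{4\ell}\bar H(x).
$$
In particular, $\Psi$ is strongly convex. For $A_{i,t}(x)=\int_0^{e^{-t}}H_i(sx)\,ds$, it follows that
$$
\nabla\psi_{i,t}(x)=A_{i,t}(x)\,x,\qquad 0\prec A_{i,t}(x)\preceq\tau\bar H(x)\preceq\Gamma\,\nabla^2\Psi(x). \tag{4}
$$
Direct differentiation also gives
$$
\partial_t\psi_{i,t}(x)=\psi_{i,t}(x)-\langle\nabla\psi_{i,t}(x),x\rangle. \tag{5}
$$

**Step 3: One replacement.**

**Lemma 8.** *Let $B$ be a convex $C^2$ function with $B\ge B(0)=0$. Let $a>0$, $m\ge\Gamma/\theta$, $b=a/m$ and $G=B+a\Psi$. Then for every $u$,*
$$
\mathbb E\,(G+b\psi_{\zeta,t})^*(u)\le(G+b\Psi)^*\big((1+\Gamma/m^2)u\big).
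$$

*Proof.* Fix $i$ and abbreviate $\psi=\psi_{i,t}$. For $w\in[0,b]$, let $V(w,t)=(G+w\psi)^*(u)$. Its maximizer $x_{w,t}$ solves $\nabla G(x)+w\nabla\psi(x)=u$. By the implicit function theorem, $x_{w,t}$ is $C^1$ in $(w,t)$. By strong convexity of $G$, it is bounded uniformly in $(w,t)$. The point $z=x_{0,t}$ depends on neither $i$ nor $t$.

Put $P(w,t)=\langle\nabla\psi(x_{w,t}),x_{w,t}\rangle$. The envelope theorem and (5) give
$$
\partial_wV=-\psi(x_{w,t}),\qquad\partial_tV=w\big(P(w,t)-\psi(x_{w,t})\big). \tag{6}
$$
Let $\Sigma=\nabla^2(G+w\psi)$ and $A=A_{i,t}$, both evaluated at $x=x_{w,t}$. By (4), $\Sigma\succeq a\nabla^2\Psi(x)\succeq(a/\Gamma)A$. Since $\partial_wx_{w,t}=-\Sigma^{-1}\nabla\psi(x)$,
$$
0\le\partial_w^2V=x^\top A\Sigma^{-1}Ax\le\frac\Gamma a\,x^\top Ax=\frac\Gamma aP(w,t). \tag{7}
$$

Consider the Taylor remainder
$$
\Delta(w,t)=V(w,t)-G^*(u)+w\psi(z)=\int_0^w(w-w')\,\partial_w^2V(w',t)\,dw' .
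$$
It is nonnegative, nondecreasing and convex in $w$, and it vanishes at $w=0$. By (5) and (6),
$$
\partial_t\Delta=w\big(P(w,t)-P(0,t)\big)+w\big(\psi(z)-\psi(x_{w,t})\big).
$$
The last bracket equals $\partial_w\Delta\ge0$. Thus for $w>0$,
$$
P(w,t)\le P(0,t)+\partial_t\Delta(w,t)/w. \tag{8}
$$

We now average over $t$ and $i=\zeta$. Both $\Delta$ and $\partial_t\Delta$ are bounded. Integration by parts and (2) give
$$
\int_0^\infty p\,\partial_t\Delta\,dt=-p(0)\Delta(w,0)-\int_0^\infty p'\Delta\,dt\le\frac1\theta\int_0^\infty p\,\Delta\,dt .
$$
Since $u=\nabla B(z)+a\nabla\Psi(z)$ and $\langle\nabla B(z),z\rangle\ge0$, we also have
$$
\mathbb EP(0,t)=\langle\nabla\Psi(z),z\rangle\le\langle u,z\rangle/a .
$$
Let $D=\mathbb E\Delta(b,t)$, which is finite. Convexity gives $\mathbb E\Delta(w,t)/w\le D/b$. Therefore (8) yields
$$
\mathbb EP(w,t)\le\frac{\langle u,z\rangle}a+\frac D{\theta b}\qquad(0<w\le b).
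$$
Inserting this and (7) into the integral formula for $\Delta$, we find
$$
D\le\frac\Gamma a\cdot\frac{b^2}2\Big(\frac{\langle u,z\rangle}a+\frac D{\theta b}\Big)=\frac\Gamma{2m^2}\langle u,z\rangle+\frac\Gamma{2\theta m}D .
$$
Since $m\ge\Gamma/\theta$, it follows that $D\le(\Gamma/m^2)\langle u,z\rangle$. Finally, $G^*(u)=\langle u,z\rangle-G(z)$, so
$$
\mathbb EV(b,t)=G^*(u)-b\Psi(z)+D\le\big\langle(1+\Gamma/m^2)u,z\big\rangle-(G+b\Psi)(z).
$$
The right side is at most $(G+b\Psi)^*((1+\Gamma/m^2)u)$. □

**Step 4: Iteration.** Put $m=n/(2\ell)$. Then $m\ge8\tau\ell^2/\theta^2\ge\Gamma/\theta\ge1$, and
$$
n\Gamma/m^2=16\tau\ell^3/(\theta n)\le\theta .
$$
Let $a_k=(1+1/m)^{-k}$ and $b_k=a_k/m=a_{k-1}-a_k$. With independent pairs $(\zeta_j,t_j)$, define
$$
G_k=\sum_{j=1}^kb_j\psi_{\zeta_j,t_j}+a_k\Psi,\qquad G_0=\Psi .
$$
Condition on the first $k-1$ pairs, and apply Lemma 8 with $a=a_k$ and $B=\sum_{j<k}b_j\psi_{\zeta_j,t_j}$. This gives $\mathbb EG_k^*(u)\le\mathbb EG_{k-1}^*((1+\Gamma/m^2)u)$ for every deterministic $u$. Hence
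$$
\mathbb EG_n^*(u)\le\Psi^*(e^\theta u). \tag{9}
$$

**Step 5: Equal weights.** Since $m\ge1$, we have $a_n\le e^{-n/(2m)}=e^{-\ell}$. Thus
$$
a_n\Psi(x)\le e^{-\ell}\tfrac\Lambda2\|x\|^2=\theta\tfrac\lambda2\|x\|^2\le\theta\phi_S(x).
$$
Let $G^{(1)},\dots,G^{(n)}$ be the functions obtained from $G_n$ by the $n$ cyclic shifts of the pairs. Each has the same law as $G_n$. Because $\psi_{i,t}\le\phi_i$ and $\sum_jb_j\le1$, their average is at most $(1+\theta)\phi_S$.

Conjugation reverses inequalities, and the conjugate of an average is at most the average of the conjugates. Therefore
$$
\phi_S^*(u)\le(1+\theta)\phi_S^*(u)=\big((1+\theta)\phi_S\big)^*\big((1+\theta)u\big)\le\frac1n\sum_{r=1}^n(G^{(r)})^*\big((1+\theta)u\big).
$$
Taking expectations and using (9), (3) and (2),
$$
\mathbb E\phi_S^*(u)\le\phi^*\Big(\frac{(1+\theta)^2e^\theta}{1-\theta}\,u\Big).
$$
The scalar factor is convex in $\theta$. It equals $1$ at $\theta=0$ and is less than $1.49$ at $\theta=1/10$. It is therefore at most $1+5\theta=1+\delta$. □

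## Appendix B: Proof for Theorem 3

We use the following guarantee for Katyusha [11, Theorem 2.1]. Consider an average of $n$ convex functions with $L$-Lipschitz gradients, plus a $\lambda$-strongly convex regularizer with a known proximal map. For $\delta\le1/2$, the method reduces the expected optimality gap by the factor $\delta$ using $O((n+\sqrt{nL/\lambda})\log(1/\delta))$ sample gradients.

**Step 1: The local operation.** For a point $x$ and $\lambda>0$, define
$$
\Phi_i(h)=f_i(x+h)-f_i(x)-\langle\nabla f_i(x),h\rangle+\tfrac\lambda2\|h\|^2,\qquad\Phi=\mathbb E\Phi_\zeta .
$$
Since $\tau\ge1$, these functions satisfy the hypotheses of Theorem 2 with $\Lambda=L+\lambda$. The exact solution of (1) is $h_S=\nabla\Phi_S^*(v)$. Its population version $h_\star=\nabla\Phi^*(v)$ satisfies
$$
\nabla f(x+h_\star)-\nabla f(x)+\lambda h_\star=v,\qquad\|h_\star\|\le\|v\|/\lambda. \tag{10}
$$

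**Lemma 9.** *For fixed $x$ and $v$, if $0<\delta\le\frac12$ and $n\ge400\tau\delta^{-2}\log^3(5(1+L/\lambda)/\delta)$, then*
$$
\mathbb E\|h_S-h_\star\|^2\le3\delta\|v\|^2/\lambda^2 .
$$

*Proof.* The function $\Phi_S-\langle v,\cdot\rangle$ is $\lambda$-strongly convex, with minimum value $-\Phi_S^*(v)$ at $h_S$. Hence
$$
\tfrac\lambda2\|h_S-h_\star\|^2\le\Phi_S(h_\star)-\langle v,h_\star\rangle+\Phi_S^*(v).
$$
The first two terms on the right have total expectation $-\Phi^*(v)$. By Theorem 2 and the bound $\|\nabla\Phi^*(sv)\|\le s\|v\|/\lambda$,
$$
\tfrac\lambda2\mathbb E\|h_S-h_\star\|^2\le\Phi^*((1+\delta)v)-\Phi^*(v)=\int_1^{1+\delta}\langle v,\nabla\Phi^*(sv)\rangle\,ds\le\frac{3\delta\|v\|^2}{2\lambda}.\qquad\square
$$

Every $\lambda_j$ is at least $\mu/\rho$, so Lemma 9 applies to each call of Local, conditionally on the past. The optimality gap of (1) at $h=0$ is at most $\|v\|^2/(2\lambda)$. Each candidate $\hat h$ therefore satisfies $\mathbb E\|\hat h-h_S\|^2\le\delta\|v\|^2/\lambda^2$, and so
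$$
\mathbb E\|\hat h-h_\star\|^2\le8\delta\|v\|^2/\lambda^2 .
$$

Put $\varrho=\|v\|/(6\rho^2\lambda)$. By Markov's inequality, a candidate is farther than $\varrho$ from $h_\star$ with probability at most $288\rho^4\delta=1/4$. By Hoeffding's inequality, more than half of the candidates are within $\varrho$ of $h_\star$, except with probability $e^{-q/8}\le\beta/Q$.

We now use the selection argument of [4], [22]. On this event, each accurate candidate meets the selection rule, whose radius is $2\varrho$. Any candidate meeting the rule is within $2\varrho$ of an accurate one. Thus
$$
\|\mathrm{Local}(x,v,\lambda)-h_\star\|\le3\varrho=\frac{\|v\|}{2\rho^2\lambda}. \tag{11}
$$

A call of Refine at level $j$ makes $J-j$ calls at level $j+1$. One outer iteration therefore contains $\sum_{i=0}^JJ!/i!\le3\,J!$ calls. This proves the stated costs. It also shows that (11) holds in all calls with probability at least $1-\beta$. We work on this event from now on.

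**Step 2: The recursion.** Call $\|\nabla f(x)+\lambda_jx-c\|$ the *residual* of $x$ for $(j,c)$. Define
$$
\omega_J=3\omega,\qquad\omega_j=3\omega+\frac\rho{\rho-1}\,\omega_{j+1}.
$$
Since $\rho-1\ge J\ge3$, we have $\omega_j\le\omega_0\le3e(J+1)\omega\le12J\omega$. The choice of $\rho$ also gives
$$
L/\lambda_j\le\rho^{J-j-1}. \tag{12}
$$

**Lemma 10.** *If $x$ has residual $r$ for $(j,c)$, then $\mathrm{Refine}(j,c,x)$ has residual at most $r/\rho+\omega_j$.*

*Proof.* We use downward induction on $j$. Put $s=r+\omega$, so that $\|v\|\le s$.

For $j=J$, the output $x^+=x+v/\lambda_J$ has residual $\|\nabla f(x^+)-\hat g\|$. By (12), this is at most $s/\rho+\omega\le r/\rho+\omega_J$.

For $j<J$, let $F(z)=f(z)+\frac{\lambda_j}2\|z\|^2-\langle c,z\rangle$, $\eta=\lambda_{j+1}-\lambda_j$ and $\tilde x=x+h_\star$. By (10), $\nabla F(\tilde x)=\nabla f(x)-\hat g$. Together with (11), this gives
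$$
\|\nabla F(\tilde x)\|\le\omega,\qquad\|y-\tilde x\|\le\frac s{2\rho^2\lambda_j}. \tag{13}
$$
The residual of a point $z$ for $(j+1,c')$ is $\|\nabla F(z)+\eta(z-y)\|$. Let $r^{(i)}$ be its value after $i$ recursive calls. By (12), (13) and the induction hypothesis,
$$
r^{(0)}=\|\nabla F(y)\|\le\omega+\rho^{J-j-3}s,\qquad r^{(i)}\le\rho^{-i}r^{(0)}+\frac\rho{\rho-1}\omega_{j+1}. \tag{14}
$$

Let $z$ be the output. Since $F$ is convex, the vectors $\nabla F(z)-\nabla F(\tilde x)$ and $\eta(z-\tilde x)$ have a nonnegative inner product. Therefore
$$
\begin{aligned}
\|\nabla F(z)-\nabla F(\tilde x)\|&\le\|\nabla F(z)-\nabla F(\tilde x)+\eta(z-\tilde x)\|\\
&\le r^{(J-j)}+\omega+\eta\|y-\tilde x\| .
\end{aligned}
$$
Using $\eta\le\rho\lambda_j$, (13) and (14), we conclude that
$$
\|\nabla F(z)\|\le2\omega+\frac\omega\rho+\frac s{\rho^3}+\frac s{2\rho}+\frac\rho{\rho-1}\omega_{j+1}\le\frac r\rho+\omega_j .\qquad\square
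$$

**Step 3: The outer loop.** Let $r_k=\|\nabla f(x_k)\|$, which is the residual of $x_k$ for $(0,\lambda_0x_k)$. By Lemma 10, the vector $g=\nabla f(x_{k+1})+\lambda_0(x_{k+1}-x_k)$ satisfies $\|g\|\le r_k/\rho+12J\omega$.

Strong convexity gives $\mu\|x_{k+1}-x_k\|\le\|g-\nabla f(x_k)\|\le\|g\|+r_k$. Since $\lambda_0=\mu/\rho$ and $\rho\ge9$,
$$
r_{k+1}\le\|g\|+\frac{\|g\|+r_k}\rho\le\frac3\rho\,r_k+\frac{40}3J\omega .
$$
As $3/\rho\le1/3$, it follows for every $k$ that
$$
r_k\le(3/\rho)^kr_0+20J\omega. \tag{15}
$$
This proves the theorem. □

## Appendix C: Proof for Theorem 5

By Proposition 1, Assumption 2 holds with $\tau\le2$. Put
$$
\alpha=\sqrt{32\log(2dQ/\beta)/M}\le1,\qquad\omega=2\alpha\|\sigma\|\le2R .
$$
Say that a gradient estimate *fails* if its error exceeds $\omega$, and that a call of Local fails if (11) is violated.

**Step 1: The range is large enough.** We show that, as long as no earlier operation has failed, each query point $x$ satisfies
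$$
\|\nabla f(x)\|+\|\sigma\|\le R_{\max}. \tag{16}
$$
Consider a call of Refine with input $x$ and residual $r$. Put $s=r+\omega$ and $W=\max\{s,\|\nabla f(x)\|\}$. Let $x'$ be the input of one of its immediate recursive calls, with corresponding quantities $s'$ and $W'$. By (14) and $\omega_0\le4\rho\omega$,
$$
s'\le(2+\rho^{J-3}+4\rho)s\le\rho^Js .
$$
By (10) and (11), $\|y-x\|\le2s/\lambda_0$. Both $x'$ and $y$ have residual at most $\rho^Js$ for $(j+1,c')$, so strong convexity gives $\|x'-y\|\le2\rho^Js/\lambda_0$. With (12), this yields $\|\nabla f(x')-\nabla f(x)\|\le4\rho^{2J-1}s$. Hence $W'\le\rho^{2J}W$.

At level $0$, (15) gives $W\le r_0+(20J+1)\omega\le\rho^2(r_0+\omega)\le3\rho^2R$. The recursion has depth $J$, so every call has $W\le3\rho^{2J^2+2}R$. This implies (16). Each bound used only operations completed before the query in question.

**Step 2: The votes are accurate.** Fix a query point satisfying (16) and a coordinate $l$. The variable $Z=[\xi(x)]_l+[U]_l$ is symmetric and has a density. By Assumption 4, this density is at least $1/(8\sigma_l)$ on $[-\sigma_l,\sigma_l]$. Thus
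$$
\mathbb P(Z>\alpha\sigma_l)=\mathbb P(Z<-\alpha\sigma_l)\le\tfrac12-\tfrac\alpha8 .
$$
By Hoeffding's inequality, the median of the $M$ values $[Y]_l$ is within $\alpha\sigma_l$ of $[\nabla f(x)]_l$, except with probability $2e^{-M\alpha^2/32}$. This holds in all coordinates at once, except with probability $\beta/Q$.

On this event, (16) places the vector of medians in the initial box. Since $M$ is odd, every majority vote keeps it in the current box. After $b$ votes,
$$
\|\hat g-\nabla f(x)\|\le\alpha\|\sigma\|+\sqrt d\,R_{\max}2^{-b}\le\alpha\|\sigma\|+\|\sigma\|/\sqrt M\le\omega .
$$

**Step 3: Conclusion.** There are at most $2Q$ operations. Given no earlier failure, each fails with probability at most $\beta/Q$. With probability at least $1-2\beta$ none fails, and (15) gives
$$
\|\nabla f(x_T)\|\le3^{-T}R+40J\alpha\|\sigma\|\le230\,J\|\sigma\|\sqrt{\log(2dQ/\beta)/M}.
$$
The costs follow from $Q=\kappa^{o(1)}T$, $n=\kappa^{o(1)}$ and $b=O(J^2\log\rho+\log(dMR/\|\sigma\|))$. □

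## Appendix D: Proof for Corollary 6

At iteration $k$, draw a fresh sample $S$ of size $n$, and let $x^+$ minimize $f_S+\frac\mu2\|\cdot-x_k\|^2$. Obtain $x_{k+1}$ by running Katyusha on this problem from $x_k$, reducing the expected gap by the factor $1/(256(\kappa+1))$. This costs $O((n+\sqrt{n\kappa})\log\kappa)$ gradients and ensures that
$$
\mathbb E\|x_{k+1}-x^+\|^2\le\tfrac1{256}\,\mathbb E\|x_k-x^+\|^2 .
$$

For the analysis, condition on $x_k$ and apply Lemma 9 with $x=x_\star$, $\lambda=\mu$, $v=\mu(x_k-x_\star)$ and $\delta=1/192$. This fixes the constant $C$. Since $\Phi$ is $2\mu$-strongly convex, $\|h_\star\|\le\frac12\|x_k-x_\star\|$.

The optimality condition for $x^+$ reads $x^+-x_\star=\nabla\Phi_S^*(v-\nabla f_S(x_\star))$, and $\nabla\Phi_S^*$ is $(1/\mu)$-Lipschitz. Therefore
$$
\|x^+-x_\star\|\le\|h_\star\|+\|h_S-h_\star\|+\|\nabla f_S(x_\star)\|/\mu .
$$
Let $e_k=(\mathbb E\|x_k-x_\star\|^2)^{1/2}$ and $s=\sigma_\star/(\mu\sqrt n)$. By Minkowski's inequality and Lemma 9,
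$$
(\mathbb E\|x^+-x_\star\|^2)^{1/2}\le\big(\tfrac12+\tfrac18\big)e_k+s .
$$
It follows that
$$
e_{k+1}\le\tfrac58e_k+s+\tfrac1{16}\big(\tfrac{13}8e_k+s\big)\le\tfrac34e_k+\tfrac{17}{16}s .
$$
Iterating gives $e_T\le(3/4)^Te_0+5s$. □
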